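\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\Es}{\mathcal E}
\newcommand{\Ds}{\mathcal D}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Strong Convergence of Proximal Point Algorithms by Two-Step Inertia Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The proximal point algorithm in a Hilbert space may fail to converge in norm, and the usual remedies add an anchor, a Tikhonov term or a projection step. We show that two-step inertia can replace these devices. We give explicit time-varying inertial parameters for which the two-step inertial proximal point algorithm, with any constant step size, converges strongly for every proper lower semicontinuous convex function that has a minimizer. The function values converge at the rate $o(1/n^2)$. The same holds for the proximal gradient method with step size at most $1/(2L)$. For general maximal monotone operators with a zero, we obtain strong convergence with two inertial terms and step sizes that are unbounded and bounded away from zero, or with a constant step size and polylogarithmically many inertial terms. In contrast, for any prescribed inertial parameters that are nonnegative, or constant and finite in number, and any prescribed step sizes, strong convergence to a minimizer fails for some smooth convex function on $\ell^2$.
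\end{abstract}

\section{Introduction}\label{sec:intro}
\noindent Let $H$ be a real Hilbert space and let $A:H\to2^H$ be maximal monotone, with resolvents $J_\lambda=(I+\lambda A)^{-1}$. The problem is to
\begin{equation}\label{incl}
\text{find } x\in H \text{ with } 0\in Ax,
\end{equation}
and its solution set $\Zs$ is assumed nonempty. An \emph{inertial proximal point algorithm} (inertial PPA) has the form
\begin{equation}\label{multi}
y_n=x_n+\sum_{i=1}^{k_n}\theta_{n,i}(x_{n+1-i}-x_{n-i}),\qquad x_{n+1}=J_{\lambda_n}(y_n),
\end{equation}
with $x_{-i}=x_0$ for $i\ge1$. Throughout, the integers $k_n$, the real numbers $\theta_{n,i}$ and the step sizes $\lambda_n>0$ are prescribed: they do not depend on $A$ or $x_0$. The two-step case is
\begin{equation}\label{two}
y_n=x_n+\theta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}).
\end{equation}

\medskip\noindent
\textbf{Related works.} Rockafellar \cite{Rock} proved weak convergence of the PPA, and G\"uler \cite{Guler91} showed that strong convergence can fail even for $A=\partial f$; see also \cite{Hundal,BMR}. Ces\`aro averaging does not repair this \cite{BT}. The standard convergence theorems for one-step inertia are also weak ones, both for small parameters \cite{AA} and for the accelerated methods of \cite{Guler92,Beck}, for which see \cite{CD,AP,JR}. Multi-step inertia is studied in \cite{CG,PL}. Iyiola and Shehu \cite{IS} proved weak convergence of \eqref{two} for a constant step size and constant parameters with $0\le\theta<\frac13$ and $\frac{3\theta-1}{3+4\theta}<\delta\le0$.

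The strongly convergent variants known to us use something that \eqref{two} does not have. Halpern-type methods \cite{Halpern,Xu} return to a fixed anchor at every step. Hybrid methods \cite{SS,BC01} project the starting point onto half-spaces. Inertial Tikhonov methods \cite{ACR,AL,Tik26} pull the iterates towards the origin, and combine strong convergence with fast decay of the values. Strong convergence also holds for certain schemes with Hessian-driven damping \cite{Hess26}, which use past gradients in addition to past iterates. Kim's accelerated PPA \cite{Kim} has a correction term that involves an earlier input $y_{n-1}$, and it is a Halpern iteration in other variables \cite{PR}.

\medskip\noindent
\textbf{Advantages of two-step inertia.} Iyiola and Shehu arrived at \eqref{two} by replacing $y_{n-1}$ with $x_{n-1}$ in Kim's correction term. Their case for the second inertial term rests on numerical tests and on the linear examples of \cite{PL}. We ask whether this term can achieve, on all problems, something that classical inertia cannot. Strong convergence looks like an unlikely candidate. In \eqref{two} the starting point is discarded after three steps, and everything that remains has passed through the resolvent. Nevertheless, three consecutive iterates can carry enough information about an anchor.

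\medskip\noindent
\textbf{Our contribution.}
\begin{enumerate}
\item For convex minimization, the parameters
\begin{equation}\label{par}
\omega_n=\frac{(-1)^n}{\sqrt n},\qquad
\theta_n=-2\omega_n-12\omega_n^2-\omega_n^3,\qquad
\delta_n=1-2\omega_n-13\omega_n^2+\omega_n^3
\end{equation}
make \eqref{two} strongly convergent with a constant step size, and the values converge at the rate $o(1/n^2)$. A smooth term may be treated by a gradient step of size at most $1/(2L)$ (Theorem \ref{thm:convex}).
\item For all maximal monotone operators with a zero, \eqref{two} converges strongly for suitable $\theta_n,\delta_n\in[-2,2]$ and suitable unbounded step sizes $\lambda_n\ge\lambda>0$. With a constant step size, $k_n=O(\log^{18}n)$ terms in \eqref{multi} suffice (Theorem \ref{thm:mono}).
\item No method \eqref{multi} with nonnegative inertial parameters converges strongly to a minimizer for all convex functions, whatever the number of terms and the step sizes. The same holds for a fixed number of constant or small parameters, and for convex combinations that forget the past (Theorem \ref{thm:neg}). This covers the accelerated methods with nonnegative momentum cited above, and the whole parameter region of \cite{IS}.
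\end{enumerate}
So two-step inertia has a qualitative advantage over classical inertia, and the advantage needs parameters that vary in time and take negative values.

\medskip\noindent
\textbf{Outline.} Section \ref{sec:pre} collects three lemmas. Section \ref{sec:main} motivates the parameters and proves the three theorems. Applications are given in Section \ref{sec:app}, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}
\noindent We use the following standard facts \cite{BC}. The set $\Zs$ is closed and convex. If $x_n\rightharpoonup x$, $g_n\in Ax_n$ and $g_n\to0$, then $x\in\Zs$. The resolvent is firmly nonexpansive, so $\|y-J_\lambda y\|\le\|y-c\|$ for $c\in\Zs$. With $|Ax|:=\inf\{\|g\|:g\in Ax\}$,
\begin{equation}\label{refresh}
|AJ_\lambda x|\le\lambda^{-1}\|x-J_\lambda x\|\le|Ax|.
\end{equation}
The first lemma is the basic proximal gradient inequality \cite{Beck}. The second is a form of Xu's lemma \cite{Xu}, applied to positive parts.

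\begin{lem}\label{lem:pg}
Let $F=f+\varphi$, where $f$ is proper, convex and lower semicontinuous, and $\varphi$ is convex with $L$-Lipschitz gradient. Let $0<\lambda$ and $\lambda L\le\frac12$. Put $x=\prox_{\lambda f}(y-\lambda\nabla\varphi(y))$ and $p=y-x$. Then
\[
\lambda F(x)\le\lambda F(w)+\ip{p}{x-w}+\tfrac14\|p\|^2\qquad\text{for all }w\in H.
\]
\end{lem}

\begin{lem}\label{lem:xu}
Let real numbers satisfy $s_{n+1}\le(1-\kappa/n)s_n+\beta_n/n+\gamma_n$ for large $n$, where $\kappa>0$, $\limsup\beta_n\le0$ and $\sum|\gamma_n|<\infty$. Then $\limsup s_n\le0$.
\end{lem}

Convergence proofs for Halpern's method use a fixed anchor $a$ through the inequality $\limsup\ip{a-c}{u_n-c}\le0$, where $c=P_\Zs a$. The next lemma shows that the anchor may move, provided that its motion is almost orthogonal to the later iterates.

\begin{lem}\label{lem:anchor}
Let $\Zs$ be nonempty, closed and convex. Let $(a_n)$ and $(u_n)$ be bounded, with all weak cluster points of $(u_n)$ in $\Zs$. Suppose that for every $c\in\Zs$,
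\begin{equation}\label{frozen}
\lim_{j\to\infty}\ \limsup_{n\to\infty}|\ip{a_n-a_j}{u_n-c}|=0 .
\end{equation}
Then there is $c\in\Zs$ with $\limsup_n\ip{a_n-c}{u_n-c}\le0$.
\end{lem}

\begin{proof}
Let $a_{j_k}\rightharpoonup\bar a$ and $c=P_\Zs\bar a$. Choose a subsequence that attains $\ell:=\limsup\ip{a_n-c}{u_n-c}$ and along which $u_n\rightharpoonup\bar u\in\Zs$. By \eqref{frozen}, $\ell\le\ip{a_j-c}{\bar u-c}+\epsilon_j$ with $\epsilon_j\to0$. Taking $j=j_k\to\infty$ gives $\ell\le\ip{\bar a-c}{\bar u-c}\le0$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Motivations from Dynamical Systems}
\noindent This subsection is formal, and no proof relies on it. For $\theta=0$ and $\delta=1$, the recursion \eqref{two} with $A=0$ has characteristic polynomial $(\zeta-1)^2(\zeta+1)$. The double root provides momentum. The root $-1$ provides a place to store one more vector, namely the difference between the even and the odd iterates.

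Accordingly, insert
\[
x_n\approx u(n)+\omega_nb(n),\qquad y_n-x_{n+1}\approx\bar g(n)+(-1)^n\tilde g(n)
\]
into \eqref{two} and \eqref{par}, and separate the slow terms from the alternating ones. With $a:=u-b$ one finds
\begin{equation}\label{ode}
2\ddot u+\frac{29}{t}\dot u+\frac2{t^2}(u-a)+\bar g=\frac4t\dot a,\qquad \dot a=-\frac{\sqrt t}{4}\,\tilde g .
\end{equation}
Here $\bar g$ and $\pm\tilde g$ are the mean and the half-difference of $\lambda\nabla F$ at the two points $u\pm b/\sqrt t$. The first equation is the vanishing-damping system of \cite{SBC} with a Tikhonov term as in \cite{ACR}. The term is centred at a \emph{virtual anchor} $a$, which is a combination of three consecutive iterates with large coefficients. Producing a restoring force from fast oscillations of the coefficients is the principle of vibrational control \cite{Meerkov}. For other uses of alternating inertial parameters see \cite{IH}.

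The anchor is not constant. However, both points $u\pm b/\sqrt t$ minimize $F$ to order $t^{-2}$. Hence the gradients there are orthogonal to the solution set to order $t^{-2}$, and $\dot a$ is orthogonal to it to order $t^{-3/2}$. This is integrable, which is what Lemma \ref{lem:anchor} needs.

\subsection{Proposed Method}
\noindent Let $F=f+\varphi$ be as in Lemma \ref{lem:pg}, with $\Zs=\operatorname{argmin}F\ne\emptyset$.

\begin{algorithm}[H]
\caption{Oscillating two-step inertial proximal method}\label{alg1}
\begin{algorithmic}[1]
\State Take $x_0\in H$ and $\lambda>0$ with $\lambda L\le\frac12$. Put $x_{-1}=y_0=x_0$.
\State For $n=0,1,2,\dots$ compute, with the parameters \eqref{par},
\[
\begin{cases}
x_{n+1}=\prox_{\lambda f}\big(y_n-\lambda\nabla\varphi(y_n)\big),\\
y_{n+1}=x_{n+1}+\theta_{n+1}(x_{n+1}-x_n)+\delta_{n+1}(x_n-x_{n-1}).
\end{cases}
\]
\end{algorithmic}
\end{algorithm}

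\begin{rem}
For $\varphi=0$ the step size is arbitrary, and Algorithm \ref{alg1} is the method of \cite{IS} for $A=\partial f$, with $(\theta,\delta)$ replaced by $(\theta_n,\delta_n)$. It uses no anchor, no distinguished origin and no past gradients.
\end{rem}

\subsection{Convergence Analysis}

\begin{thm}\label{thm:convex}
The sequence $(x_n)$ of Algorithm \ref{alg1} converges strongly to a minimizer of $F$. Moreover $F(x_n)-\min F=o(1/n^2)$, and there is an absolute constant $C$ such that
\[
F(x_n)-\min F\le\frac{C\dist(x_0,\Zs)^2}{\lambda n^2}\qquad(n\ge1).
\]
\end{thm}

We first fix notation. Take any $c\in\Zs$ and translate so that $c=0$. Replace $F$ by $\lambda(F-\min F)$, and write $F_n=F(x_n)\ge0$ and $R=\|x_0\|$. Define
\begin{gather*}
u_n=\frac{x_n+x_{n-1}}2,\qquad b_n=\frac{x_n-2x_{n-1}+x_{n-2}}{4\omega_n},\qquad a_n=u_n-b_n,\\
V_n=n(x_n-x_{n-2}),\qquad W_n=V_n-\omega_n(V_n-b_n),\\
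r_n=n(y_n-x_{n+1}),\qquad \Gamma_n=\ip{r_n}{x_{n+1}}+\tfrac14\omega_n^2\|r_n\|^2 .
\end{gather*}
Note that $\omega_n^2=1/n$. Lemma \ref{lem:pg} with $w=0$ gives $\Gamma_n\ge nF_{n+1}\ge0$. Errors will be measured by
\[
\epsilon_n=|\omega_n|\big(\|u_n\|+\|W_n\|+\|a_n\|\big)+\|r_n\|,\qquad \Es_n=|\omega_n|(\epsilon_n^2+\Gamma_n).
\]
In the next two lemmas $n\ge8$, the index $n$ is often omitted, and all constants in $O(\cdot)$ are absolute. In particular $|\omega|(\|V\|+\|b\|)=O(\epsilon)$.

\begin{lem}\label{lem:exp}
We have
\begin{align}
u_{n+1}&=u+\tfrac12\omega^2W+O(\omega^2\epsilon),\label{eu}\\
a_{n+1}&=a-\tfrac14\omega r+O(\omega^2\epsilon),\label{ea}\\
W_{n+1}&=W-(1+\omega)r-\omega^2\big(\tfrac{27}2W+2b\big)+O(\omega^2\epsilon),\label{eW}\\
n(x_{n+1}-x_{n-1})&=W-\omega(W-b)-r+O(|\omega|\epsilon),\label{eD}\\
x_n=u+\omega b+O(|\omega|\epsilon),&\qquad x_{n+1}=u-\omega b+O(|\omega|\epsilon).\label{ex}
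\end{align}
\end{lem}

\begin{proof}
The differences $x_n-x_{n-1}$ and $x_{n-1}-x_{n-2}$ equal $\frac12\omega^2V+2\omega b$ and $\frac12\omega^2V-2\omega b$. So \eqref{two} and \eqref{par} give the exact identity
\[
\Xi:=n(x_{n+1}-x_n-x_{n-1}+x_{n-2})=\big(-2\omega-\tfrac{25}2\omega^2\big)V+(2\omega-4\omega^2)b-r .
\]
We have $n(x_{n+1}-x_{n-1})=V+\Xi$, and $W=V+O(\epsilon)$. This gives \eqref{eD}, and then \eqref{ex}. Since $\omega_{n+1}=-\omega(1+\omega^2)^{-1/2}$, we also have exactly
\[
u_{n+1}=u+\tfrac12\omega^2(V+\Xi),\quad V_{n+1}=(1+\omega^2)(V+\Xi),\quad b_{n+1}=\sqrt{1+\omega^2}\,\big(b-\tfrac14\omega\Xi\big).
\]
Expanding these identities yields \eqref{eu} and
\begin{align*}
V_{n+1}&=V-2\omega(V-b)-r-\omega^2\big(\tfrac{23}2V+4b\big)+O(\omega^2\epsilon),\\
b_{n+1}&=b+\tfrac12\omega^2V+\tfrac14\omega r+O(\omega^2\epsilon).
\end{align*}
Subtracting the last line from \eqref{eu} gives \eqref{ea}. Finally,
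\[
-\omega_{n+1}(V_{n+1}-b_{n+1})=\omega(V-b)-2\omega^2(V-b)-\omega r+O(\omega^2\epsilon).
\]
Adding $V_{n+1}$ gives \eqref{eW}.
\end{proof}

Now define
\begin{align*}
\Psi_n&=(n^2+4n)F_n+(n^2+n)F_{n-1},\\
E_n&=\Psi_n+\tfrac12\|W_n\|^2+8\ip{W_n}{u_n}+110\|u_n\|^2,\\
Y_n&=E_n-4\ip{a_n}{u_n}+14\|a_n\|^2,\qquad B_n=\|a_n\|^2+\tfrac n4F_n,\\
\Ds_n&=\omega_n^2\big(\tfrac12\Psi_n+\tfrac32\|W_n\|^2+16\|u_n\|^2\big)+2\Gamma_n+\tfrac18\|r_n\|^2 .
\end{align*}
Here $E_n$ is an energy of the type used in \cite{SBC,AP}. Since $E_n=\Psi_n+\frac12\|W_n+8u_n\|^2+78\|u_n\|^2$, it is comparable to $\Psi_n+\|W_n\|^2+\|u_n\|^2$, and $Y_n$ is comparable to $E_n+\|a_n\|^2$. Hence, for absolute constants $\kappa\in(0,1]$ and $C$,
\begin{equation}\label{comp}
\Ds_n\ge\kappa\,\omega_n^2E_n,\qquad \Es_n\le C|\omega_n|(\Ds_n+\omega_n^2B_n).
\end{equation}

\begin{lem}\label{lem:energy}
We have
\begin{align}
B_{n+1}&\le B_n+O(\Es_n),\label{iB}\\
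Y_{n+1}&\le Y_n-\Ds_n+16\,\omega_n^2\ip{a_n}{u_n}+O(\Es_n).\label{iY}
\end{align}
\end{lem}

\begin{proof}
Write $\Delta$ for the increment from $n$ to $n+1$. The symbols $\simeq$ and $\lesssim$ denote equality and inequality up to an additive term $O(\Es_n)$. By \eqref{ex},
\[
\ip ru\simeq\Gamma+\omega\ip rb,\qquad\text{and therefore}\qquad \omega\ip ru\simeq0 .
\]
Together with \eqref{eu}--\eqref{eW}, this gives
\begin{align}
\Delta\tfrac12\|W\|^2&\simeq-(1+\omega)\ip rW+\tfrac12\|r\|^2-\omega^2\ip{\tfrac{27}2W+2b}{W},\label{q1}\\
\Delta\ip Wu&\simeq-\Gamma-\omega\ip rb+\omega^2\big(\tfrac12\|W\|^2-\ip{\tfrac{27}2W+2b}{u}\big),\label{q2}\\
\Delta\|u\|^2&\simeq\omega^2\ip Wu,\qquad \Delta\ip au\simeq\tfrac12\omega^2\ip aW,\qquad \Delta\|a\|^2\simeq\tfrac12\omega\ip rb.\label{q3}
\end{align}
Lemma \ref{lem:pg} with $w=x_n$, and \eqref{ex}, give $n(F_{n+1}-F_n)\lesssim-2\omega\ip rb$. Also $F_{n+1}\le\omega^2\Gamma$. So
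\[
\Delta B=\Delta\|a\|^2+\tfrac n4(F_{n+1}-F_n)+\tfrac14F_{n+1}\lesssim0,
\]
which is \eqref{iB}.

Lemma \ref{lem:pg} with $w=x_{n-1}$, and \eqref{eD}, give
\[
n^2(F_{n+1}-F_{n-1})\lesssim\ip rW-\omega\ip r{W-b}-\tfrac34\|r\|^2 .
\]
We have $\Delta\Psi=n^2(F_{n+1}-F_{n-1})+(6n+5)F_{n+1}-(n-2)F_n-nF_{n-1}$. For $n\ge8$ it follows that
\begin{equation}\label{q4}
\Delta\Psi\lesssim\ip rW-\omega\ip r{W-b}-\tfrac34\|r\|^2+6\Gamma-\tfrac12\omega^2\Psi .
\end{equation}
Add \eqref{q1}--\eqref{q4} with the weights that define $Y$. The terms $\omega\ip rb$ have total coefficient $1-8+7=0$. The mixed terms involving $W$ sum to
\[
\omega^2\ip W{-2b-108u+110u-2a}=0 .
\]
What remains is
\[
\Delta Y\lesssim-\tfrac12\omega^2\Psi-2\Gamma-\tfrac14\|r\|^2-2\omega\ip rW-\omega^2\big(\tfrac{19}2\|W\|^2+16\ip bu\big).
\]
Use $-2\omega\ip rW\le\frac18\|r\|^2+8\omega^2\|W\|^2$ and $b=u-a$ to obtain \eqref{iY}.
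\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
\emph{Step 1: bounds.} We have $16\omega^2\ip au\le\frac14\Ds+16\omega^2B$. By \eqref{comp} and Lemma \ref{lem:energy}, there are absolute constants $C_1$ and $n_1\ge8$ such that for $n\ge n_1$,
\begin{equation}\label{pair}
\begin{aligned}
B_{n+1}&\le B_n+C_1|\omega_n|(\Ds_n+\omega_n^2B_n),\\
Y_{n+1}&\le Y_n-\tfrac12\Ds_n+C_1\omega_n^2B_n .
\end{aligned}
\end{equation}
The proximal gradient map is nonexpansive and fixes $0$. Hence the iterates up to index $n_1$ have norm $O(R)$. By Lemma \ref{lem:pg}, $F_n=O(R^2)$ for $1\le n\le n_1$. So $B_{n_1}+Y_{n_1}=O(R^2)$.

Put $U_n=B_n+(2C_1+2)|\omega_n|Y_n$. Since $Y_{n+1}\ge0$ and $|\omega_{n+1}|\le|\omega_n|$, \eqref{pair} gives
\[
U_{n+1}\le(1+C|\omega_n|^3)U_n-|\omega_n|\Ds_n .
\]
As $\sum|\omega_n|^3<\infty$, we get $B_n=O(R^2)$ and $\sum|\omega_n|\Ds_n<\infty$. Then \eqref{comp} gives
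\begin{equation}\label{summable}
\sum_n\Es_n<\infty .
\end{equation}
Next, $\Ds_n\ge\omega_n^2(\kappa'Y_n-CB_n)$ for an absolute $\kappa'\in(0,1]$. The second line of \eqref{pair} becomes
\[
Y_{n+1}\le\Big(1-\frac{\kappa'}{2n}\Big)Y_n+\frac{CR^2}n,
\]
so $Y_n=O(R^2)$. In particular $n^2F_n=O(R^2)$. Taking $c=P_\Zs x_0$ proves the stated inequality.

We record three further consequences. The sequences $u_n,a_n,W_n,V_n$ are bounded, and so is $r_n$, because $V_{n+1}=(1+\omega^2)(V+\Xi)$. By convexity $F(u_n)=O(n^{-2})$, so all weak cluster points of $(u_n)$ lie in $\Zs$. By \eqref{iB} and \eqref{summable}, $B_n$ converges, and therefore so does $\|a_n\|$.

\emph{Step 2: the anchor satisfies \eqref{frozen}.} Constants in this step may depend on the data and on $c$. Let $n_1\le j\le i<n$. Lemma \ref{lem:pg} at index $i$, with $w=u_n$, gives $\ip{r_i}{u_n}\le\Gamma_i+iF(u_n)$. The right side is nonnegative, so
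\[
|\ip{r_i}{u_n}|\le2\Gamma_i+2iF(u_n)-\ip{r_i}{u_n}.
\]
Multiply by $\rho_i=|\omega_i|(1+\omega_i)$, which lies between $\frac12|\omega_i|$ and $2|\omega_i|$, and sum over $i$:
\[
\frac12\sum_{i=j}^{n-1}|\omega_i|\,|\ip{r_i}{u_n}|\le4\sum_{i\ge j}|\omega_i|\Gamma_i+4n^{3/2}F(u_n)+\|u_n\|\,\Big\|\sum_{i=j}^{n-1}\rho_ir_i\Big\| .
\]
By \eqref{eW}, $\rho_ir_i=|\omega_i|(W_i-W_{i+1})+O(i^{-3/2})$. Summation by parts shows that the last norm is $O(j^{-1/2})$. The middle term is $O(n^{-1/2})$. The first term tends to $0$ as $j\to\infty$, by \eqref{summable}. The remainders in \eqref{ea} are summable, because $\omega_i^2\epsilon_i\le\Es_i+|\omega_i|^3$. Summing \eqref{ea} therefore gives
\[
\sup_{n>j}|\ip{a_n-a_j}{u_n}|\to0\qquad(j\to\infty).
\]
Since $c\in\Zs$ was arbitrary, this is \eqref{frozen}.

\emph{Step 3: strong convergence.} Let $c$ be the point given by Lemma \ref{lem:anchor}, and again translate it to $0$. Then $\tau_n:=\ip{a_n}{u_n}$ satisfies $\limsup\tau_n\le0$. Let $\alpha=\lim\|a_n\|^2$ and $s_n=Y_n-14\alpha$, so that
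\[
E_n=s_n+4\tau_n+o(1).
\]
By \eqref{iY} and \eqref{comp},
\[
s_{n+1}\le\Big(1-\frac\kappa n\Big)s_n+\frac{(16-4\kappa)\tau_n+o(1)}n+O(\Es_n).
\]
Lemma \ref{lem:xu} gives $\limsup s_n\le0$, and hence $E_n\to0$. Thus $n^2F_n\to0$ and $u_n\to0$. Finally $x_n=u_n+\omega_nb_n+V_n/(4n)\to0$.
\end{proof}

\begin{rem}
The proof uses \eqref{par} only for large $n$. Finitely many parameters may therefore be changed arbitrarily, at the price of a different constant $C$. This is advisable, since \eqref{par} is far from its limit $(0,1)$ for small $n$. We have made no attempt to obtain a good constant.
\end{rem}

\subsection{General Maximal Monotone Operators}
\noindent We return to \eqref{incl}. The anchor is again stored in two nearly optimal points, but now it is re-encoded in stages. Fix $\lambda>0$ and put, for $j\ge0$,
\[
\sigma_j=(j+1)^{-2},\qquad \Lambda_j=\lambda\,((j+1)!)^2,\qquad N_j=\sigma_j^{-3}.
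\]
To \emph{refresh} a stored point $x$ means to replace it by $J_\lambda x$.

\begin{algorithm}[H]
\caption{Inertial PPA with a re-encoded anchor}\label{alg2}
\begin{algorithmic}[1]
\State Put $\hat u=\hat z=x_0$. Run the stages $j=1,2,\dots$ as follows.
\State Put $w_0=\hat u$. For $i=0,\dots,2N_j$, obtain $w_{i+1}$ from $w=w_i$ by (I) or (II), with the query
\[
q=w+(-1)^i\sigma_j(w-\hat a),\qquad \hat a=\hat u-(\hat z-\hat u)/\sigma_{j-1},
\]
always evaluated at the currently stored $w,\hat u,\hat z$.
\Statex \textbf{(I)} If $0<i<2N_j$, refresh $\hat u$ and then $\hat z$. Then put $w_{i+1}=J_{\Lambda_j}q$.
\Statex \textbf{(II)} Let $t=\lambda/\Lambda_j$, $K=1/(t\sigma_j)$ and $v_0=w$. For $l=0,\dots,K-1$: if $\sigma_j^{-9}$ divides $l$, refresh $\hat u,\hat z,w$; then put $v_{l+1}=J_\lambda((1-t)v_l+tq)$. Put $w_{i+1}=v_K$.
\State Replace $(\hat u,\hat z)$ by the stored copies of $(w_{2N_j},w_{2N_j+1})$.
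\end{algorithmic}
\end{algorithm}

\noindent The same version is used throughout a run. Let $x_1,x_2,\dots$ be \emph{all} resolvent outputs, including the refreshes, in the order in which they are computed.

\begin{thm}\label{thm:mono}
Version {\rm(I)} of Algorithm \ref{alg2} is a two-step inertial PPA with prescribed $\theta_n,\delta_n\in[-2,2]$ and prescribed unbounded step sizes $\lambda_n\ge\lambda$. Version {\rm(II)} is an inertial PPA \eqref{multi} with $\lambda_n\equiv\lambda$ and $k_n=O(\log^{18}n)$. In both versions, for every maximal monotone $A$ with a zero and every $x_0$, the sequence $(x_n)$ converges strongly to a zero of $A$.
\end{thm}

We first analyse an idealized stage.

\begin{lem}\label{lem:stage}
Let $a\in H$, $\Lambda>0$, $0<\sigma\le\frac12$ and $T^\pm w=J_\Lambda(w\pm\sigma(w-a))$. Then $T^-T^+$ is a $(1-\sigma^2)$-contraction. Let $u$ be its fixed point, and put
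\[
z=T^+u,\qquad b=(z-u)/\sigma,\qquad a^+=u-b,\qquad d=a^+-a .
\]
Then $|Au|\le\sigma\|d+\sigma b\|/\Lambda$. For $g\in Aw$,
\begin{equation}\label{sand}
-\sigma\ip b{w-u}-\tfrac\Lambda\sigma\|g\|\|w-u\|\le\ip d{w-u}\le\sigma\ip db+\tfrac\Lambda\sigma\|g\|\|w-z\| .
\end{equation}
For $c\in\Zs$, and with an absolute constant $C$,
\begin{gather}
\|u-c\|^2\le\ip{a^+-c}{u-c}+\ip db,\label{s1}\\
(1-\sigma)\big(\|u-c\|^2+\|b\|^2\big)+\|d\|^2\le\|a-c\|^2,\label{s2}\\
\|a^+-c\|^2\le(1+C\sigma)\|a-c\|^2-2|\ip db| .\label{s3}
\end{gather}
\end{lem}

\begin{proof}
The maps $T^\pm$ are $(1\pm\sigma)$-Lipschitz. The equations $z=T^+u$ and $u=T^-z$ read
\[
\sigma d\in\Lambda Az,\qquad -\sigma(d+\sigma b)\in\Lambda Au .
\]
Monotonicity against $(w,g)$ gives \eqref{sand}. Monotonicity between $z$ and $u$ gives $\ip db\ge-\frac\sigma2\|b\|^2$. For $(w,g)=(c,0)$, \eqref{sand} implies
\[
\ip db+\ip b{c-u}\ge0,\qquad \ip d{c-u}\ge-\sigma\ip b{c-u}.
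\]
The first inequality is \eqref{s1}. Expanding $\|c-a\|^2=\|(c-u)+b+d\|^2$ and using both inequalities gives \eqref{s2}. Finally,
\[
\|a^+-c\|^2=\|a-c\|^2-\|d\|^2-2\ip d{c-u}-2\ip db,
\]
and \eqref{s3} follows from the bounds just obtained.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
\emph{Step 1: form of the method.} In version (I), a stage begins with $(x_{n-1},x_n)=(\hat u,\hat z)$. After each $w_i$ with $1\le i\le2N_j$, the last three iterates are $(\hat u,\hat z,w_i)$. A refresh is the step $y_n=x_{n-2}$, that is, $\theta_n=\delta_n=-1$. Two refreshes turn the triple into $(w_i,\hat u,\hat z)$. So each query is an affine combination of the last three iterates, and the stage ends with $(x_{n-1},x_n)=(w_{2N_j},w_{2N_j+1})$. Since $\sigma_j\le\frac14$ and $\sigma_j\le\sigma_{j-1}$, the parameters lie in $[-2,2]$.

In version (II), every input in stage $j$ is an affine combination of the last $\sigma_j^{-9}+6$ iterates. Stage $j$ has at least $2^j$ steps, so $k_n=O(\log^{18}n)$.

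\emph{Step 2: one stage.} Let $\hat u_j,\hat z_j,a_j$ be the values of $\hat u,\hat z,\hat a$ at the start of stage $j$. Let $u_j,z_j,b_j,a_j^+,d_j$ and $T^\pm$ be given by Lemma \ref{lem:stage} for $(a_j,\Lambda_j,\sigma_j)$. Write $\sigma=\sigma_j$ and $\Lambda=\Lambda_j$. Fix $c\in\Zs$ and suppose that
\begin{equation}\label{hyp}
\|a_j-c\|\le R,\qquad\|\hat u_j-c\|\le2R,\qquad |A\hat u_j|,\,|A\hat z_j|\le6R/\Lambda_{j-1}.
\end{equation}
In this step constants are absolute, and $j$ exceeds an absolute threshold.

By \eqref{refresh}, a point $x$ with $|Ax|\le6R/\Lambda_{j-1}$ keeps this bound when refreshed, and moves by at most $6\lambda R/\Lambda_{j-1}$. In one stage a point is refreshed at most $C\sigma^{-3}(1+\sigma^8\Lambda/\lambda)$ times. Since $\Lambda/\Lambda_{j-1}=1/\sigma$ and $\Lambda_{j-1}=\lambda(j!)^2$, its total path length is at most $C\sigma^4R$.

Suppose that $\|w_i-c\|\le6R$ and $|Aw_i|\le6R/\Lambda_{j-1}$, and let $\bar q=w_i+(-1)^i\sigma(w_i-a_j)$. While $w_{i+1}$ is computed, $q$ stays within $C\sigma^4R$ of $\bar q$ and has total variation at most $C\sigma^4R$. We claim that
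\begin{equation}\label{work}
\|w_{i+1}-J_\Lambda\bar q\|\le C\sigma^4R,\qquad \Lambda|Aw_{i+1}|\le\|\bar q-c\|+C\sigma^4R .
\end{equation}
In version (I) this is immediate. In version (II), the map $v\mapsto J_\lambda((1-t)v+t\bar q)$ is a $(1-t)$-contraction with fixed point $J_\Lambda\bar q$. Hence
\begin{equation}\label{inner}
\|v_l-J_\Lambda\bar q\|\le(1-t)^l\|w_i-J_\Lambda\bar q\|+C\sigma^4R .
\end{equation}
As $(1-t)^{K-1}\le2e^{-1/\sigma}\le C\sigma^5$, the first claim follows. Let $q_l$ be the query at inner step $l$. Then $\|v_1-v_0\|\le\lambda|Aw_i|+t\|q_0-w_i\|\le CtR/\sigma$, and
\[
\|v_{l+1}-v_l\|\le(1-t)\|v_l-v_{l-1}\|+t\|q_l-q_{l-1}\| .
\]
So $\|v_K-v_{K-1}\|\le Ct\sigma^4R$. The second claim now follows from \eqref{inner} and
\[
\lambda^{-1}(v_{K-1}-v_K)+\Lambda^{-1}(q_{K-1}-v_{K-1})\in Av_K .
\]

By \eqref{s2}, $\|u_j-c\|$ and $\|b_j\|$ are at most $\frac32R$, so $\|w_0-u_j\|\le\frac72R$. Since $J_\Lambda\bar q=T^\pm w_i$, induction on $i$ using \eqref{work} gives
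\begin{equation}\label{track}
\begin{aligned}
\|w_{2i}-u_j\|&\le(1-\sigma^2)^i\|\hat u_j-u_j\|+C\sigma^2R,\\
\|w_{2i+1}-z_j\|&\le(1+\sigma)\|w_{2i}-u_j\|+C\sigma^4R .
\end{aligned}
\end{equation}
The induction closes, because \eqref{track} and \eqref{work} give $\|w_i-c\|\le(5+C\sigma)R\le6R$ and $|Aw_{i+1}|\le6R/\Lambda$. As $(1-\sigma^2)^{N_j}\le e^{-1/\sigma}\le\sigma^2$, we conclude that
\begin{equation}\label{close}
\|\hat u_{j+1}-u_j\|+\|\hat z_{j+1}-z_j\|\le C\sigma_j^2R,\qquad \|a_{j+1}-a_j^+\|\le C\sigma_jR .
\end{equation}
By \eqref{s3} and \eqref{close}, \eqref{hyp} holds at stage $j+1$ with $(1+C\sigma_j)R$ in place of $R$. Moreover, by \eqref{inner} and \eqref{track}, every iterate $x_n$ of stage $j$ satisfies
\begin{equation}\label{all}
\|x_n-u_j\|\le C\big(\|\hat u_j-u_j\|+\sigma_jR\big).
\end{equation}

\emph{Step 3: convergence.} At any fixed stage $j\ge2$, \eqref{hyp} holds for some $R$. Since $\sum\sigma_j<\infty$, it holds with one $R$ for all large $j$. From now on constants may depend on the data and on $c$. The sequences $a_j,u_j,b_j,d_j$ are bounded, and $|Au_j|\le C\sigma_j/\Lambda_j$. So the weak cluster points of $(u_j)$ lie in $\Zs$. Summing \eqref{s3}, with \eqref{close}, gives $\ip{d_j}{b_j}\to0$.

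For $l>j$ we have $(\Lambda_j/\sigma_j)|Au_l|\le C\Lambda_j/\Lambda_{j+1}\le C\sigma_j$. Apply \eqref{sand} with $w=u_l$ and with $w=c$. This gives $|\ip{d_j}{u_l-c}|\le C\sigma_j$ for all $l\ge j$. With \eqref{close},
\[
|\ip{a_l^+-a_j^+}{u_l-c}|\le C\sum_{i\ge j}\sigma_i\qquad(l>j).
\]
So Lemma \ref{lem:anchor} applies to $(a_j^+)$ and $(u_j)$. For the point $c$ that it provides, \eqref{s1} gives $u_j\to c$. Then $\hat u_j\to c$ by \eqref{close}, and $x_n\to c$ by \eqref{all}.
\end{proof}

\subsection{Classical Inertia Cannot Give Strong Convergence}

\begin{thm}\label{thm:neg}
Consider \eqref{multi} with arbitrary prescribed step sizes $\lambda_n>0$. Assume one of the following.
\begin{itemize}
\item[(a)] $\theta_{n,i}\ge0$ for all $n$ and $i$.
\item[(b)] The weights of $x_{n-k_n},\dots,x_n$ in $y_n$ are nonnegative, and $n-k_n\to\infty$.
\item[(c)] $k_n=k$ and $\theta_{n,i}=\theta_i$ do not depend on $n$.
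\item[(d)] $k_n=k$ and $-\alpha_i\le\theta_{n,i}\le\beta_i$, where $\alpha_i,\beta_i\ge0$ and $\sum_i(\alpha_i+\beta_i)<1$.
\end{itemize}
Then there are a convex function $f$ on $\ell^2$, with $1$-Lipschitz gradient and with a minimizer, and a point $x_0$, such that for $A=\nabla f$ the iterates do not converge strongly to a minimizer.
\end{thm}

The proof uses a cone that turns successively through the coordinate planes. This geometry comes from Hundal's example \cite{Hundal,BMR}.

\begin{proof}
Suppose to the contrary that every such run converges strongly to a minimizer.

In case (c) this forces $\sum\theta_i<1$. Indeed, take $x_0=0$ and $f(x)=\frac12(1-\ip x{e_1})_+^2$, and put $s_n=\ip{x_n}{e_1}$. The sequence $s_n-\sum_i\theta_is_{n-i}$ is nondecreasing, and it is positive at $n=1$. Its limit is $(1-\sum\theta_i)\lim s_n$, and $\lim s_n\ge1$.

\emph{Step 1: a minimum principle.} Call a convergent real sequence, with $s_{-i}=s_0$ for $i\ge1$, a \emph{supersolution} if
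\begin{equation}\label{super}
s_{n+1}-s_n\ge\sum_i\theta_{n,i}(s_{n+1-i}-s_{n-i})\qquad(n\ge0).
\end{equation}
We claim that there is $M\ge1$ with the following property. For each $N$ there is $N'\ge N$ such that every supersolution satisfies
\begin{equation}\label{minp}
\lim s_n\ge\tau-M\max_{N\le n\le N'}|s_n-\tau|\qquad\text{for all }\tau\in\mathbb R .
\end{equation}
In case (a), supersolutions are nondecreasing. In case (b), choose $N'$ with $n-k_n\ge N$ for $n\ge N'$. By induction, all later terms are at least $\min_{N\le n\le N'}s_n$.

In cases (c) and (d) there is a bounded sequence $h_n\ge0$ with
\[
h_n=1+\sum_i\theta_{n+i-1,i}\,h_{n+i}.
\]
In case (c) it is the constant $(1-\sum\theta_i)^{-1}$. In case (d) the right side defines a contraction of $\ell^\infty$ that preserves the sequences with values in $[0,(1-\sum\beta_i)^{-1}]$. Put $N'=N+k$, multiply \eqref{super} by $h_{n+1}$, and sum over $n\ge N'$. Each increment $s_l-s_{l-1}$ with $l>N'$ receives the coefficient $1$, and the boundary terms at infinity vanish. Hence
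\[
\lim s_n-s_{N'}\ge-C\max_{N<l\le N'}|s_l-s_{l-1}|,
\]
which gives \eqref{minp}.

\emph{Step 2: the cones.} For $i\ge1$ and $0\le\phi\le\pi/2$, let $C(i,\phi)$ be the closed convex cone generated by
\[
\cos\phi\,e_i+\sin\phi\,e_{i+1},\quad e_{i+1},\quad e_{i+2},\ \dots
\]
Then $C(i,\pi/2)=C(i+1,0)$. Divide the $i$-th quarter turn into $2^i$ equal angles. This produces cones $C(1,0)=C_0\supset C_1\supset\cdots$ with $\bigcap C_j=\{0\}$. The angles $\phi_j$ from $C_j$ to $C_{j+1}$ are square summable, so $\prod\cos\phi_j>0$. For each nonzero $z\in C_j$, a planar rotation by at most $\phi_j$ gives a unit vector $c\in C_{j+1}$ with $\ip zc\ge\|z\|\cos\phi_j$.

\emph{Step 3: the function.} We choose $\mu_1,\mu_2,\ldots>0$ inductively and put
\[
f_j=\tfrac12\sum_{i=1}^j\mu_i\dist(\cdot,C_i)^2 .
\]
All runs start at $x_0=e_1$. Let $z_j\in C_j$ be the limit of the run for $f_j$. Thus $f_0=0$ and $z_0=e_1$.

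If $g$ is convex and differentiable with $\|\nabla g(x)\|\le\nu\|x\|$, then $\|\prox_{\lambda(f_j+g)}y-\prox_{\lambda f_j}y\|\le\lambda\nu\|y\|$. So any fixed number of iterates changes arbitrarily little when $g$ is added to $f_j$ and $\nu$ is small.

Given $z_j\ne0$, take $c$ from Step 2, and put $\tau=\ip{z_j}c$ and $\epsilon=2^{-j-3}\tau/M$. Choose $N=n_j\ge j$ such that the run for $f_j$ is within $\epsilon$ of $z_j$ from time $N$ on. Take $N'$ from Step 1. Choose $\nu_j\in(0,1]$, with $\nu_j\le\nu_{j-1}/2$ if $j\ge1$, such that adding any $g$ as above with $\nu=\nu_j$ changes the first $N'$ iterates by at most $\epsilon$. Put $\mu_{j+1}=\nu_j/2$.

Since $c$ lies in the cones $C_1,\dots,C_{j+1}$, we have $\ip{\nabla f_{j+1}(x)}c\le0$ for all $x$. Hence $\ip{x_n}c$ is a supersolution along the run for $f_{j+1}$, and \eqref{minp} gives
\[
\|z_{j+1}\|\ge\tau-2M\epsilon\ge(1-2^{-j-2})\cos\phi_j\,\|z_j\| .
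\]
Therefore $\inf_j\|z_j\|>0$.

The function $f=\lim f_j$ has a $1$-Lipschitz gradient, and its only minimizer is $0$. Since $\sum_{i>j}\mu_i\le\nu_j$, the run for $f$ satisfies $\|x_{n_j}\|\ge\|z_j\|-2\epsilon\ge\frac34\|z_j\|$ for every $j$. This is a contradiction.
\end{proof}

\begin{rem}
By case (c), weak convergence in \cite{IS} cannot be improved to strong convergence for any choice of $(\theta,\delta)$. By case (a), the same is true of FISTA and of its variants with prescribed nonnegative momentum. The parameters \eqref{par} escape the argument because an impulse moves the anchor in \eqref{ea} with alternating sign.
\end{rem}

\section{Applications}\label{sec:app}

\subsection{Split Feasibility}
\noindent Let $C\subset H$ and $Q\subset G$ be closed convex subsets of Hilbert spaces, and let $B:H\to G$ be bounded and linear. Assume that $Bx\in Q$ for some $x\in C$. Take $f$ to be the indicator of $C$ and $\varphi(x)=\frac12\dist(Bx,Q)^2$. Algorithm \ref{alg1} becomes
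\[
x_{n+1}=P_C\big(y_n-\lambda B^*(I-P_Q)By_n\big),\qquad \lambda\|B\|^2\le\tfrac12 .
\]
By Theorem \ref{thm:convex}, $x_n$ converges strongly to a solution and $\dist(Bx_n,Q)=o(1/n)$. For $B=I$ this is a strongly convergent projection method for two convex sets.

\subsection{Method of Multipliers}
\noindent Consider minimizing a proper lower semicontinuous convex function $h$ subject to $Bu=e$, with $B$ bounded and linear. Assume that a KKT pair exists and that the subproblems below are solvable. The step
\[
u_{n+1}\in\operatorname*{argmin}_u\Big\{h(u)+\ip{y_n}{Bu-e}+\tfrac\lambda2\|Bu-e\|^2\Big\},\quad x_{n+1}=y_n+\lambda(Bu_{n+1}-e)
\]
is the proximal step for $f(x)=h^*(-B^*x)+\ip ex$. With \eqref{two} and \eqref{par}, and any constant penalty $\lambda$, the multipliers converge strongly to a dual solution. The dual values converge at the rate $o(1/n^2)$.

\subsection{Douglas--Rachford and Primal--Dual Methods}
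\noindent Every firmly nonexpansive map on $H$ is the resolvent $J_1$ of a maximal monotone operator \cite{EB}. Version (II) of Algorithm \ref{alg2} with $\lambda=1$ calls only this map. It therefore applies to the Douglas--Rachford operator \cite{EB}. It also applies to the primal--dual hybrid gradient operator with $\tau\sigma\|K\|^2<1$, which is firmly nonexpansive in an equivalent norm \cite{HY}. In both cases, if a fixed point exists, polylogarithmically many inertial terms give strong convergence to a fixed point, with the parameters of the underlying method unchanged.

\section{Conclusion}\label{sec:concl}
\noindent Two-step inertia with prescribed parameters gives strong convergence of the proximal point algorithm. A constant step size suffices for convex minimization, and suitable unbounded step sizes suffice for general monotone inclusions. Nonnegative inertia and constant inertia of fixed depth cannot do this. The results are theoretical: the constants are large, we report no experiments, and we do not identify which solution is the limit.

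Two questions remain open. Theorem \ref{thm:neg} does not cover one-step inertia with arbitrary parameters of both signs. For general maximal monotone operators and a constant step size, we do not know whether a bounded number of inertial terms is enough.

\end{document}
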